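# A Congruence Proof of the LMI Criterion for Passive Circuit Design

Claude

*Autonomous unpublished manuscript*

**Abstract—** Lavaei, Babakhani, Hajimiri and Doyle showed that designing a reciprocal passive load for a reciprocal, strictly passive circuit, under interval specifications at one frequency, is a linear matrix inequality (LMI) problem. This note gives a simpler proof. The matrix in their LMI is explicitly congruent to a block diagonal matrix whose blocks are a fixed positive definite matrix and the real part of the load admittance. Necessity and sufficiency both follow from this identity. The strict LMI corresponds to strictly passive loads, and the non-strict LMI, with its lower diagonal block kept positive definite, corresponds to passive loads. The original statement mixes these two cases, and an example shows that they must be separated.

## I. INTRODUCTION

Many antenna and circuit design tasks come down to choosing a load for some of the ports of a known linear network. The port voltages depend on the load through a matrix inverse, so the task appears to be non-convex. The main theorem of the work [1] (Theorem 2 there) states that it is nevertheless an LMI problem when the load may be any reciprocal passive network. The journal paper [2] develops this result further, and the work [3] uses convex optimization to describe the signals that a passively controlled antenna can generate. For lossless loads, the more recent paper [4] maximizes a channel gain in closed form by means of a Cayley transform.

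The proof in [1] takes the inverse $M+Ni$ of the loaded admittance matrix as the new variable. The difficulty is to express passivity of the load in terms of $M$ and $N$, which is done there in four steps:

- The real part of $(M+Ni)^{-1}$ is computed to be $(M+NM^{-1}N)^{-1}$.
- A lemma shows that $M+NM^{-1}N\succ0$ forces $M\succ0$. Its proof counts eigenvalues, using Sylvester's law of inertia and the spectral symmetry of a Hamiltonian matrix.
- The fact that inversion reverses the order of positive definite matrices is applied.
- The Schur complement criterion produces the LMI.

The present note replaces these four steps with one congruence, which is checked by multiplying $2\times2$ block matrices. No eigenvalues appear, $M$ is never inverted, and no theorem on matrix inequalities is quoted. Since a congruence is reversible, it also gives the sufficiency proof, whose details are left out of [1].

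The LMI, the change of variable and the elimination of the observed ports are all due to [1]. Lemma 1 and the identity (9) below are classical facts about matrices with positive definite Hermitian part, a class studied for instance in [5]. The second equality in (8) is a form of the block factorization that underlies Schur complements [6]. The contribution here is the first equality in (8): a constant *complex* congruence brings the real matrix of [1] to a form in which these elementary facts finish the proof. The comparison above is with the proof printed in [1]. No shorter proof is known to the present author, although the full texts of [2] and [3] were not consulted.

Section II states the design problem, and Section III proves the theorem. Section IV gives two examples concerning the strictness of the inequalities.

## II. PROBLEM FORMULATION

Vectors are rows, $i$ is the imaginary unit, $^*$ is the conjugate transpose, and $\mathrm{Re}\{\cdot\}$ and $\mathrm{Im}\{\cdot\}$ act entrywise. At the fixed frequency $\omega_0$, a network with admittance matrix $A$ is *reciprocal* if $A$ is symmetric, i.e., $A=A^T$. Such a network is *passive* if $\mathrm{Re}\{A\}\succeq0$, and *strictly passive* if $\mathrm{Re}\{A\}\succ0$.

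As in [1], consider a reciprocal, strictly passive network with $n+1$ ports and admittance matrix $Y_s$. Fix $1\le z<n$ and put $m=n-z$. The ports are used as follows:

- Ports $1,\dots,z$ are open and have the voltages $\tilde{\mathbf v}_1=[\,v_1\ \cdots\ v_z\,]$.
- Ports $z+1,\dots,n$ have the voltages $\tilde{\mathbf v}_2=[\,v_{z+1}\ \cdots\ v_n\,]$ and are connected to a load with admittance $Y\in\mathbf C^{m\times m}$.
- Port $n+1$ is driven by a unit voltage, so that its current equals the input admittance $y_{\rm in}$.

The circuit is thus governed by the equation

$$\begin{bmatrix}\tilde{\mathbf v}_1&\tilde{\mathbf v}_2&1\end{bmatrix}Y_s=\begin{bmatrix}0&-\tilde{\mathbf v}_2Y&y_{\rm in}\end{bmatrix}.\tag{1}$$

*Problem 1 (Problem 2 of [1]):* Given targets $v_p^d,\ y_{\rm in}^d$ and nonnegative tolerances $\varepsilon_p,\bar\varepsilon_p,\varepsilon,\bar\varepsilon$, find a reciprocal passive load $Y$ for which

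$$\begin{aligned}
|\mathrm{Re}\{v_p-v_p^d\}|&\le\varepsilon_p, & |\mathrm{Im}\{v_p-v_p^d\}|&\le\bar\varepsilon_p,\qquad p=1,\dots,z,\\
|\mathrm{Re}\{y_{\rm in}-y_{\rm in}^d\}|&\le\varepsilon, & |\mathrm{Im}\{y_{\rm in}-y_{\rm in}^d\}|&\le\bar\varepsilon.
\end{aligned}\tag{2}$$

## III. MAIN RESULTS

### A. Circuit reduction

Partition $Y_s$ according to the three groups of ports:

$$Y_s=\begin{bmatrix}W_{11}&W_{12}&W_{13}\\W_{21}&W_{22}&W_{23}\\W_{31}&W_{32}&W_{33}\end{bmatrix},\tag{3}$$

and introduce the notation

$$S=W_{22}-W_{21}W_{11}^{-1}W_{12},\qquad G=\mathrm{Re}\{S\},\qquad b=W_{31}W_{11}^{-1}W_{12}-W_{32}.\tag{4}$$

For a symmetric matrix $A$, the matrix $A^*$ is its entrywise conjugate. Hence

$$\mathrm{Re}\{A\}=\tfrac12(A+A^*).\tag{5}$$

The following routine lemma guarantees that the inverses used in this note exist.

*Lemma 1:*

i) A symmetric matrix $A$ with $\mathrm{Re}\{A\}\succ0$ is nonsingular.

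ii) $W_{11}$ is nonsingular, $S$ is symmetric, and $G\succ0$.

*Proof:* Both claims are derived directly from (5) in the appendix. ∎

Solving the first block of (1) for $\tilde{\mathbf v}_1$ and substituting into the second shows that (1) is equivalent to

$$\tilde{\mathbf v}_1=-(\tilde{\mathbf v}_2W_{21}+W_{31})W_{11}^{-1},\tag{6a}$$

$$\tilde{\mathbf v}_2(S+Y)=b,\tag{6b}$$

$$y_{\rm in}=\tilde{\mathbf v}_1W_{13}+\tilde{\mathbf v}_2W_{23}+W_{33}.\tag{6c}$$

### B. Passive load design

For real symmetric $m\times m$ matrices $M$ and $N$, the matrix in the LMI of [1] is

$$L=\begin{bmatrix}G^{-1}-M&N\\N&M\end{bmatrix}.\tag{7}$$

*Lemma 2:* Suppose that $Z=M+Ni$ is nonsingular, and let $Y=Z^{-1}-S$. Then $L\succ0$ if and only if $\mathrm{Re}\{Y\}\succ0$, and $L\succeq0$ if and only if $\mathrm{Re}\{Y\}\succeq0$.

*Proof:* The claim is that the nonsingular matrices

$$T=\begin{bmatrix}I&iI\\0&iI\end{bmatrix},\qquad U=\begin{bmatrix}G^{-1}&0\\Z&Z\end{bmatrix}$$

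satisfy

$$\boxed{\;TLT^*=\begin{bmatrix}G^{-1}&Z^*\\Z&M\end{bmatrix}=U\begin{bmatrix}G&0\\0&\mathrm{Re}\{Y\}\end{bmatrix}U^*.\;}\tag{8}$$

The first equality is the multiplication

$$(TL)T^*=\begin{bmatrix}G^{-1}-M+Ni&N+Mi\\Ni&Mi\end{bmatrix}\begin{bmatrix}I&0\\-iI&-iI\end{bmatrix}=\begin{bmatrix}G^{-1}&M-Ni\\M+Ni&M\end{bmatrix}.$$

In the second equality, all blocks except the lower right one are immediate. For that block, apply (5) to the symmetric matrices $Z^{-1}=S+Y$ and $Z$:

$$Z\big(G+\mathrm{Re}\{Y\}\big)Z^*=\tfrac12Z\big(Z^{-1}+(Z^*)^{-1}\big)Z^*=\tfrac12(Z^*+Z)=M.\tag{9}$$

This proves (8). An invertible change of variable preserves positivity and nonnegativity of a quadratic form, and a real symmetric matrix has the same definiteness on real and on complex vectors. Since $G\succ0$, the lemma follows. ∎

*Theorem 1:* Let $Y_s$ be reciprocal and strictly passive. For real symmetric $m\times m$ matrices $M,N$ and complex variables $\tilde{\mathbf v}_1,\tilde{\mathbf v}_2,y_{\rm in}$, consider the linear constraints (2), (6a), (6c) and

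$$\tilde{\mathbf v}_2=b\,(M+Ni).\tag{10}$$

a) Problem 1 has a strictly passive solution if and only if these constraints can be met with $L\succ0$.

b) Problem 1 has a passive solution if and only if these constraints can be met with $L\succeq0$ and $M\succ0$.

In each case, the solutions are exactly the matrices

$$Y=(M+Ni)^{-1}-W_{22}+W_{21}W_{11}^{-1}W_{12}\tag{11}$$

obtained from the feasible pairs $(M,N)$.

*Proof of necessity:* Let $Y$ solve Problem 1. The matrix $S+Y$ is symmetric with real part $G+\mathrm{Re}\{Y\}\succ0$, so it is nonsingular by Lemma 1. Write its symmetric inverse as $M+Ni$, with $M$ and $N$ real. Then (11) holds and (6b) becomes (10), so all the linear constraints are met. The identity (9) gives $M\succ0$. Lemma 2 gives $L\succeq0$, and $L\succ0$ if $Y$ is strictly passive.

*Proof of sufficiency:* In both cases $M\succ0$, because in case (a) it is a diagonal block of $L$. Thus $M+Ni$ is nonsingular by Lemma 1, and (11) defines a symmetric matrix $Y$. By Lemma 2, this load is strictly passive in case (a) and passive in case (b). Since $S+Y=(M+Ni)^{-1}$, the equations (10) and (6b) are equivalent. Hence the given $\tilde{\mathbf v}_1,\tilde{\mathbf v}_2,y_{\rm in}$, which satisfy (2), are the unique response of the circuit to the load $Y$. ∎

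*Remark 1:* The inequality $L\succ0$, the linear constraints with $y_{\rm in}$ substituted, and the formula (11) are respectively (15), (16) and (17) of [1]. The size of $M$ and $N$ is misprinted there as $n\times n$.

The theorem in [1] pairs the strict inequality $L\succ0$ with the non-strict condition $\mathrm{Re}\{Y\}\succeq0$. Its sufficiency claim and its formula for $Y$ are contained in part (a). Its necessity claim, read literally, fails in boundary cases such as Example 1 below. What the argument in [1] actually derives is its pair of inequalities (27) and (29), and these amount to the conditions in part (b).

The literal necessity claim does hold whenever some passive $Y$ satisfies (2) with strict inequalities. Indeed, by (6) and continuity, $Y+\delta I$ is then a strictly passive solution for small $\delta>0$, and part (a) applies.

## IV. ILLUSTRATIVE EXAMPLES

The two examples below show that the distinctions made in Theorem 1 are needed. Take $n=2$, $z=1$ and the positive definite matrix

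$$Y_s=\begin{bmatrix}1&0&0\\0&1&-1\\0&-1&2\end{bmatrix}.$$

Then $S=G=b=1$, and

$$v_1=0,\qquad y_{\rm in}=2-(M+Ni),\qquad L=\begin{bmatrix}1-M&N\\N&M\end{bmatrix}.$$

Let $v_1^d=0$ and set every tolerance equal to 1.

*Example 1:* Let $y_{\rm in}^d=0$. The passive load $Y=0$ gives $y_{\rm in}=1$ and solves Problem 1. However, (2) forces $M\ge1$, whereas $L\succ0$ forces $M<1$. The strict LMI is therefore not necessary for the existence of a passive solution.

*Example 2:* Let $y_{\rm in}^d=3$. The choice $M=N=0$ meets the linear constraints with $L\succeq0$. However, (2) forces $M\le0$, so Problem 1 has no solution by Theorem 1(b). The condition $M\succ0$ therefore cannot be dropped from part (b). Physically, $M=N=0$ describes a short circuit, which has no finite admittance.

## V. CONCLUSIONS

This note reproves the LMI criterion of [1] for loading a reciprocal, strictly passive circuit at a single frequency. The proof rests on the explicit congruence (8) between the LMI matrix and $\mathrm{diag}(G,\mathrm{Re}\{Y\})$. This identity handles both directions of the theorem, for passive as well as strictly passive loads. It makes the inversion formula, the inertia lemma and the monotonicity of the matrix inverse unnecessary.

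## APPENDIX

*Proof of Lemma 1:* By (5), every symmetric matrix $A$ satisfies $\mathrm{Re}\{xAx^*\}=x\,\mathrm{Re}\{A\}\,x^*$ for all complex row vectors $x$. If $\mathrm{Re}\{A\}\succ0$, then $xA=0$ forces $x=0$, which proves (i).

Part (i) applies to the principal submatrix $W_{11}$ of $Y_s$, and $S$ is symmetric because $Y_s$ is. Given a nonzero $u\in\mathbf C^{1\times m}$, let

$$x=\begin{bmatrix}-uW_{21}W_{11}^{-1}&u&0\end{bmatrix}.$$

The first two blocks of $xY_s$ are $0$ and $uS$, so $uSu^*=xY_sx^*$. Taking real parts gives $uGu^*=x\,\mathrm{Re}\{Y_s\}\,x^*>0$, which proves (ii). ∎
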